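# A Short Proof of the Convergence Theorem for the Alternating-Directional Doubling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Wang, Wang, and Li (*SIAM J. Matrix Anal. Appl.*, 33 (2012), pp. 170–194) on the alternating-directional doubling algorithm (ADDA). The hypotheses are theirs: the coefficients of the Riccati equation form a nonsingular or an irreducible singular M-matrix, and each of the two parameters is at least the largest diagonal entry of its coefficient block. Absence of breakdown, monotonicity (strict in the irreducible case), and the error bounds all follow from one induction on one matrix identity. The optimal parameters are read off from a geometric series. No result on Riccati equations is assumed, not even the existence of the minimal nonnegative solution. Beyond matrix algebra, the proof uses only the Perron–Frobenius theorem, the Neumann series, and Gelfand's formula.

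**Key words.** matrix Riccati equation, M-matrix, minimal nonnegative solution, doubling algorithm, monotone convergence

**AMS subject classifications.** 15A24, 65F30, 65H10

## 1. Introduction

We consider the *M-matrix algebraic Riccati equation* (MARE) and its complementary equation,

$$XDX-AX-XB+C=0,\qquad YCY-YA-BY+D=0. \tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$, and the standing assumption is that

$$W=\begin{pmatrix}B&-D\\-C&A\end{pmatrix}\ \text{ is a nonsingular or an irreducible singular M-matrix.} \tag{1.2}$$

The two equations then have entrywise minimal nonnegative solutions $\Phi$ and $\Psi$ [5]. These are the solutions wanted in transport theory and for fluid queues.

Guo, Lin, and Xu [10] computed $\Phi$ and $\Psi$ by a one-parameter doubling algorithm. Guo, Iannazzo, and Meini [9] extended its analysis to irreducible singular $W$, and Bini, Meini, and Poloni [3] proposed a different initialization. The ADDA of Wang, Wang, and Li [17] has two parameters, subject to

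$$\alpha\ge\alpha_{\rm opt}:=\max_i A_{(i,i)},\qquad \beta\ge\beta_{\rm opt}:=\max_j B_{(j,j)}. \tag{1.3}$$

Their main result [17, Theorems 3.3 and 3.4] says that, under (1.2) and (1.3),

1. ADDA does not break down, and its approximations increase and stay below $\Phi$ and $\Psi$;
2. the rate of convergence is bounded by a product of two spectral radii, which is smallest at $(\alpha_{\rm opt},\beta_{\rm opt})$.

The proof in [17] draws on a developed theory of MAREs. To rule out breakdown, it needs to know that $I-\Phi\Psi$ is nonsingular when $W$ is nonsingular. When $W$ is irreducible, it needs to know that $\Phi,\Psi$ are positive and that $B-D\Phi$, $A-C\Psi$ are irreducible.

We show that none of this has to be known in advance. Collect the four iterates in a nonnegative matrix $P_k$, the two solutions in a matrix $Z$, and two Cayley transforms in a matrix $\Gamma$. The theorem then comes down to the identity

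$$P_k\bigl(I+Z\Gamma^{2^k}\bigr)=Z+\Gamma^{2^k}.$$

Its four blocks are the known error relations [17, (3.15)], which are derived there by transforming matrix pencils. In the present form, the start and the inductive step take two lines each. The identity at step $k$ also shows that step $k+1$ can be carried out, and for irreducible $W$ it yields the positivity of $\Phi$ and $\Psi$.

Section 2 contains the matrix facts that we need and the optimization of the parameters. Section 3 proves the theorem in full. Section 4, on which that proof does not depend, adds two consequences for singular $W$. Section 5 compares the argument with earlier ones, and section 6 concludes.

**Notation.** Inequalities are entrywise; in particular, $X>0$ means that all entries of $X$ are positive. The spectral radius is $\rho(\cdot)$, and $\mathbf 1$ is the vector of ones. Matrices and vectors of order $m+n$ are partitioned like $W$. Such a matrix is *block off-diagonal* if both of its diagonal blocks vanish. As in [17],

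$$\mathscr C(S;\alpha,\beta)=(S-\alpha I)(S+\beta I)^{-1}.$$

Throughout, $\sigma=\alpha+\beta$.

## 2. Preliminary results on M-matrices

The first lemma is textbook material [2, Chapter 2]. Part (a) bounds the spectral radius by a weighted maximum norm, and part (b) is the Perron–Frobenius theorem.

**Lemma 2.1.** *Let $T\ge0$ be square.*

(a) *Let $v>0$. If $Tv\le cv$, then $\rho(T)\le c$. If $Tv<cv$, then $\rho(T)<c$.*

(b) *$\rho(T)$ is an eigenvalue of $T$. If $T$ is irreducible, this eigenvalue is simple and has positive left and right eigenvectors.*

If $S=sI-T$ with $T\ge0$, then $\lambda_S:=s-\rho(T)$ is the smallest real eigenvalue of $S$, so it does not depend on $s$. By definition, $S$ is an *M-matrix* if $\lambda_S\ge0$. It is then singular exactly when $\lambda_S=0$.

Under (1.2) we can fix a vector $v>0$ such that

$$Wv>0,\qquad\text{or}\qquad Wv=0\ \text{ and $W$ is irreducible.} \tag{2.1}$$

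Indeed, write $W=sI-T$ with $T\ge0$. Take $v=W^{-1}\mathbf 1=\sum_{j\ge0}s^{-j-1}T^j\mathbf 1$ if $W$ is nonsingular, and a positive eigenvector of $T$ for $\rho(T)$ otherwise. In both cases

$$W_{(i,i)}v_{(i)}=(Wv)_{(i)}+\sum_{j\ne i}|W_{(i,j)}|\,v_{(j)}>0,$$

so (1.3) implies $\alpha,\beta>0$.

Both the initialization of ADDA and the Cayley transforms are values of the function

$$h(t)=t/(\sigma-t).$$

**Lemma 2.2.** *If $T\ge0$ and $\rho(T)<\sigma$, then $h(T)\ge0$ and $\rho(h(T))=h(\rho(T))$. If $T$ is also irreducible and of order at least two, then $h(T)>0$.*

*Proof.* The signs follow from $h(T)=\sum_{j\ge1}(T/\sigma)^j$. Every eigenvalue $\mu$ of $T$ satisfies $|h(\mu)|\le h(|\mu|)\le h(\rho(T))$, with equality for the eigenvalue $\mu=\rho(T)$. ∎

This gives the result on parameters [17, Theorem 2.3] for reducible and irreducible matrices at once.

**Theorem 2.3.** *Let $R$ and $S$ be M-matrices. For positive $\alpha\ge\max_iS_{(i,i)}$ and positive $\beta\ge\max_jR_{(j,j)}$,*

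$$r(\alpha,\beta):=\rho(\mathscr C(S;\alpha,\beta))\,\rho(\mathscr C(R;\beta,\alpha))
=\frac{\alpha-\lambda_S}{\alpha+\lambda_R}\cdot\frac{\beta-\lambda_R}{\beta+\lambda_S}. \tag{2.2}$$

*If $R$ and $S$ are both singular, then $r\equiv1$. Otherwise $r<1$, and $r$ is nondecreasing in each variable, strictly so where $\alpha>\max_iS_{(i,i)}$ and $\beta>\max_jR_{(j,j)}$.*

*Proof.* We have $-\mathscr C(S;\alpha,\beta)=h(\alpha I-S)$, where $\alpha I-S\ge0$ has spectral radius $\alpha-\lambda_S<\sigma$. Lemma 2.2 gives $\rho(\mathscr C(S;\alpha,\beta))=(\alpha-\lambda_S)/(\beta+\lambda_S)$. Treating $R$ in the same way proves (2.2). The two factors on its right are nonnegative, and positive when the bounds on $\alpha,\beta$ are strict. They equal

$$1-\frac{\lambda_R+\lambda_S}{\alpha+\lambda_R}\qquad\text{and}\qquad1-\frac{\lambda_R+\lambda_S}{\beta+\lambda_S},$$

which gives the remaining claims. ∎

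*Remark 2.1.* The function $\rho((S+\beta I)^{-1})\,\rho(R-\beta I)$, also treated in [17, Theorem 2.3], is the last factor in (2.2). This follows from $\sigma(S+\beta I)^{-1}=I+h(\alpha I-S)$.

## 3. ADDA

We assume (1.2) and (1.3) throughout this section.

### 3.1. Framework

Put

$$U=A+\beta I-C(B+\alpha I)^{-1}D,\qquad V=B+\alpha I-D(A+\beta I)^{-1}C.$$

ADDA [17] starts from

$$\begin{aligned}E_0&=I-\sigma V^{-1},&\quad Y_0&=\sigma(B+\alpha I)^{-1}DU^{-1},\\
F_0&=I-\sigma U^{-1},& X_0&=\sigma U^{-1}C(B+\alpha I)^{-1},\end{aligned} \tag{3.1}$$

and continues with

$$\begin{aligned}E_{k+1}&=E_k(I-Y_kX_k)^{-1}E_k,&\quad Y_{k+1}&=Y_k+E_k(I-Y_kX_k)^{-1}Y_kF_k,\\
F_{k+1}&=F_k(I-X_kY_k)^{-1}F_k,& X_{k+1}&=X_k+F_k(I-X_kY_k)^{-1}X_kE_k.\end{aligned} \tag{3.2}$$

We rewrite these formulas with matrices of order $m+n$. For the data, let

$$\Delta=\begin{pmatrix}\beta I&0\\0&\alpha I\end{pmatrix},\quad
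M=\begin{pmatrix}\beta I-B&0\\0&\alpha I-A\end{pmatrix},\quad
J=\begin{pmatrix}0&D\\C&0\end{pmatrix},\quad Q=M+J=\Delta-W.$$

Then $J\ge0$, and (1.3) says exactly that $M\ge0$. For the iterates, let $P_k=K_k+N_k$, where

$$K_0=-\begin{pmatrix}E_0&0\\0&F_0\end{pmatrix},\qquad
K_k=\begin{pmatrix}E_k&0\\0&F_k\end{pmatrix}\ \ (k\ge1),\qquad
N_k=\begin{pmatrix}0&Y_k\\X_k&0\end{pmatrix}.$$

Since $Mv\le Qv\le\Delta v<\sigma v$, both $\rho(M)$ and $\rho(Q)$ are less than $\sigma$. Hence

$$\sigma I-Q=\begin{pmatrix}B+\alpha I&-D\\-C&A+\beta I\end{pmatrix}$$

and its diagonal blocks are nonsingular, and so are their Schur complements $U$ and $V$. Thus (3.1) is well defined. By the block inversion formula, it reads

$$P_0=\sigma(\sigma I-Q)^{-1}-I=h(Q). \tag{3.3}$$

Next, $N_k^2=\operatorname{diag}(Y_kX_k,\,X_kY_k)$. So if $\rho(N_k)<1$, the inverses in (3.2) exist. Since $(I-N_k)^{-1}=(I-N_k^2)^{-1}(I+N_k)$, the step (3.2) then reads

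$$P_{k+1}=N_k+K_k(I-N_k)^{-1}K_k=N_k+\sum_{j\ge0}K_kN_k^jK_k. \tag{3.4}$$

The minus sign in $K_0$ has no effect here, because $K_k$ occurs twice.

These reformulations are not new. Versions of (3.3) appear in [7, (26)], where the idea is attributed to Poloni, and in [15, (15)]. For the view of a doubling step as a Schur complementation, or as censoring a Markov chain, see [1, 15, 16].

### 3.2. Analysis

Every block off-diagonal matrix $Z=\left(\begin{smallmatrix}0&Y\\X&0\end{smallmatrix}\right)$ satisfies $Z\Delta=(\sigma I-\Delta)Z$. The two equations (1.1) are the two off-diagonal blocks of

$$\sigma Z=J+MZ+Z(M+JZ). \tag{3.5}$$

We solve (3.5) by monotone iteration, following Guo [5], [7, Lemma 1]. The point to note is that the term $Wv$ is kept in the bound.

**Lemma 3.1.** *The equations* (1.1) *have minimal nonnegative solutions $\Phi$ and $\Psi$, and*

$$Z:=\begin{pmatrix}0&\Psi\\\Phi&0\end{pmatrix}\quad\text{satisfies}\quad v-Zv\ge\sigma^{-1}Wv. \tag{3.6}$$

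*The matrices $R=B-D\Phi$ and $S=A-C\Psi$ are M-matrices, and they are nonsingular if $W$ is.*

*Proof.* Define block off-diagonal matrices by

$$Z_0=0,\qquad \sigma Z_{j+1}=J+MZ_j+Z_j(M+JZ_j). \tag{3.7}$$

The right-hand side is nonnegative and order preserving for $Z_j\ge0$. Hence the $Z_j$ increase and stay below every nonnegative solution of (3.5). If $Z_jv\le v$, then

$$\sigma Z_{j+1}v\le Qv+Z_jQv\le Qv+Z_j\Delta v=Qv+(\sigma I-\Delta)Z_jv\le\sigma v-Wv,$$

and in particular $Z_{j+1}v\le v$. The sequence is therefore bounded. Its limit is the minimal nonnegative solution of (3.5) and satisfies (3.6). As the two equations (1.1) are uncoupled, the blocks of the limit are their minimal nonnegative solutions. Finally,

$$G:=M+JZ=\begin{pmatrix}\beta I-R&0\\0&\alpha I-S\end{pmatrix}\ge0,\qquad Gv\le Qv=\Delta v-Wv. \tag{3.8}$$

By Lemma 2.1(a), $\rho(\beta I-R)\le\beta$ and $\rho(\alpha I-S)\le\alpha$, with strict inequalities if $Wv>0$. ∎

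From now on, $Z$ is the matrix in (3.6). We abbreviate $\mathscr C_R=\mathscr C(R;\beta,\alpha)$ and $\mathscr C_S=\mathscr C(S;\alpha,\beta)$. Since $\rho(G)<\sigma$, Lemma 2.2 gives

$$\Gamma:=h(G)=-\begin{pmatrix}\mathscr C_R&0\\0&\mathscr C_S\end{pmatrix}\ge0. \tag{3.9}$$

The next theorem contains Theorems 3.3 and 3.4 of [17].

**Theorem 3.2.** *Assume* (1.2) *and* (1.3).

(a) *ADDA is well defined, and $I-X_kY_k$ and $I-Y_kX_k$ are nonsingular M-matrices for all $k\ge0$.*

(b) *We have $E_0,F_0,\mathscr C_R,\mathscr C_S\le0$ and, for all $k\ge0$,*

$$E_{k+1}\ge0,\quad F_{k+1}\ge0,\quad 0\le X_k\le X_{k+1}\le\Phi,\quad 0\le Y_k\le Y_{k+1}\le\Psi.$$

*If $W$ is irreducible, every inequality in* (b) *is strict.*

(c) *For all $k\ge0$,*

$$\begin{aligned}\Phi-X_k&=(I-X_k\Psi)\,\mathscr C_S^{2^k}\Phi\,\mathscr C_R^{2^k}\le\mathscr C_S^{2^k}\Phi\,\mathscr C_R^{2^k},\\
\Psi-Y_k&=(I-Y_k\Phi)\,\mathscr C_R^{2^k}\Psi\,\mathscr C_S^{2^k}\le\mathscr C_R^{2^k}\Psi\,\mathscr C_S^{2^k}.\end{aligned} \tag{3.10}$$

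*With $r(\alpha,\beta)=\rho(\mathscr C_S)\rho(\mathscr C_R)$ and any matrix norm,*

$$\limsup_{k\to\infty}\|\Phi-X_k\|^{1/2^k}\le r(\alpha,\beta),\qquad
\limsup_{k\to\infty}\|\Psi-Y_k\|^{1/2^k}\le r(\alpha,\beta). \tag{3.11}$$

(d) *Subject to* (1.3), *$r(\alpha,\beta)$ attains its minimum at $(\alpha_{\rm opt},\beta_{\rm opt})$. Moreover, $r(\alpha,\beta)\le1$, with strict inequality unless $R$ and $S$ are both singular. In particular, $r(\alpha,\beta)<1$ for nonsingular $W$.*

*Proof.* Write $\Gamma_k=\Gamma^{2^k}$. We show by induction that $P_k$ is defined and nonnegative, that it is positive if $W$ is irreducible, and that

$$P_k(I+Z\Gamma_k)=Z+\Gamma_k. \tag{3.12}$$

*The start.* The sign claims for $P_0=h(Q)$ follow from Lemma 2.2, because $Q$ is irreducible when $W$ is. Equation (3.5) says that $J+MZ=Z(\sigma I-G)$, and (3.9) says that $G=\Gamma(\sigma I-G)$. Therefore

$$\begin{aligned}Q(I+Z)&=G+Z(\sigma I-G)=(Z+\Gamma)(\sigma I-G),\\
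(\sigma I-Q)(I+Z)&=\sigma I-G+ZG=(I+Z\Gamma)(\sigma I-G).\end{aligned}$$

Since $P_0(\sigma I-Q)=Q$ and $\sigma I-G$ is nonsingular, (3.12) holds for $k=0$.

*No breakdown.* Assume the claims for $k$, and write $K=K_k$ and $N=N_k$. The block diagonal and block off-diagonal parts of (3.12) are

$$K+NZ\Gamma_k=\Gamma_k,\qquad N+KZ\Gamma_k=Z. \tag{3.13}$$

All terms are nonnegative, so $K\le\Gamma_k$ and $N\le Z$. With (3.6), this gives

$$v-Nv=(v-Zv)+KZ\Gamma_kv\ \ge\ \sigma^{-1}Wv+KNKv\ >\ 0. \tag{3.14}$$

The last inequality holds by (2.1): either $Wv>0$, or $Wv=0$ and $P_k>0$, in which case $KNKv>0$. Thus $\rho(N)<1$, and $P_{k+1}$ is defined. By (3.4),

$$P_{k+1}-N\ \ge\ K^2+KNK\ \ge\ 0, \tag{3.15}$$

and $K^2+KNK>0$ if $P_k>0$. This proves the sign claims for $P_{k+1}$.

*Doubling.* By (3.13),

$$(I-N)(I+Z)\Gamma_k=(\Gamma_k-NZ\Gamma_k)+(Z-N)\Gamma_k=K(I+Z\Gamma_k^2).$$

Using this in (3.4), and then using (3.13) again, we get

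$$\begin{aligned}P_{k+1}(I+Z\Gamma_k^2)&=N(I+Z\Gamma_k^2)+K(I+Z)\Gamma_k\\
&=(N+KZ\Gamma_k)+(K+NZ\Gamma_k)\Gamma_k=Z+\Gamma_k^2.\end{aligned}$$

This completes the induction, and it remains to read off the four statements.

(a) The matrix $N_k^2=\operatorname{diag}(Y_kX_k,X_kY_k)$ is nonnegative and has spectral radius less than one.

(b) The weak inequalities are the blocks of $P_k\ge0$, $\Gamma\ge0$, and $N_k\le N_{k+1}\le Z$. Let $W$ be irreducible. Then $P_k>0$, and $\Gamma\ge K_0$ gives $\mathscr C_R,\mathscr C_S<0$. By (3.15), $X_k<X_{k+1}<X_{k+2}\le\Phi$, and likewise for $Y_k$.

(c) By (3.13), $Z-N_k=K_kZ\Gamma_k$ and $K_k=(I-N_kZ)\Gamma_k\le\Gamma_k$. In blocks, this is (3.10); for $k=0$ the two minus signs from (3.9) cancel. Take the maximum row sum norm in (3.10) and apply Gelfand's formula $\|T^j\|^{1/j}\to\rho(T)$. This proves (3.11) for that norm, and hence for all norms by equivalence.

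(d) The matrices $R$ and $S$ do not depend on $\alpha$ and $\beta$. By Lemma 3.1 and (3.8), Theorem 2.3 applies to them on the whole region (1.3). ∎

## 4. Application to the singular case

For singular $W$, Theorem 3.2 does not say when $r<1$, or whether the iterates reach $\Phi$ and $\Psi$ when $r=1$. For these matters [17] refers to earlier work, notably [4, 5, 9]. Both can be settled briefly from section 3.

**Theorem 4.1.** *Let $W$ be an irreducible singular M-matrix, and assume* (1.3). *Let $u=\binom{u_1}{u_2}>0$ and $v=\binom{v_1}{v_2}>0$ satisfy $u^{\rm T}W=0$ and $Wv=0$, and put $\delta=u_1^{\rm T}v_1-u_2^{\rm T}v_2$.*

(a) *$R$ is singular if and only if $\delta\ge0$, and $S$ is singular if and only if $\delta\le0$. Hence $r(\alpha,\beta)<1$ if and only if $\delta\ne0$.*

(b) *$X_k\to\Phi$ and $Y_k\to\Psi$, including in the critical case $\delta=0$.*

*Proof.* (a) The argument is close to that of [7, Lemma 9 and Theorem 10]. Transposing (3.7) gives the same iteration for $W^{\rm T}$. So (3.6) yields both $\Phi v_1\le v_2$ and $u_2^{\rm T}\Phi\le u_1^{\rm T}$. By (1.1),

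$$W\begin{pmatrix}I\\\Phi\end{pmatrix}=\begin{pmatrix}I\\-\Phi\end{pmatrix}R. \tag{4.1}$$

Suppose that $Rx=0$ with $x\neq0$. Then $\binom{x}{\Phi x}$ is a nonzero multiple of $v$. Thus $\Phi v_1=v_2$, and $\delta=(u_1^{\rm T}-u_2^{\rm T}\Phi)v_1\ge0$.

Suppose instead that $R$ is nonsingular. Multiplying (4.1) by $u^{\rm T}$ gives $u_1^{\rm T}=u_2^{\rm T}\Phi$, so $\delta=-u_2^{\rm T}(v_2-\Phi v_1)$. The nonnegative vector $v_2-\Phi v_1$ is nonzero, because $D(v_2-\Phi v_1)=Rv_1\ne0$. Thus $\delta<0$.

Interchanging the two blocks of $W$ gives the claim for $S$, and Theorem 2.3 gives the claim for $r$.

(b) By Theorem 3.2(b), $N_k$ increases to a limit $N_\infty\le Z$. For $0<t<1$, replace $Q$ by $tQ$, that is, replace $W$ by $W(t)=\Delta-tQ$. Since $W(t)v=(1-t)\Delta v>0$, this is a nonsingular M-matrix by Lemma 2.1(a). Since $tQ\ge0$, condition (1.3) still holds.

Mark the quantities belonging to $W(t)$ by the argument $t$. The series for $h$ and the series (3.4) give $P_k(t)\le P_k$ by induction. By Theorem 3.2(c) and (d), the iterates (3.7) satisfy

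$$Z_j(t)\le Z(t)=\lim_{k\to\infty}N_k(t)\le N_\infty.$$

Each $Z_j(t)$ is a polynomial in $t$. Letting $t\to1$ and then $j\to\infty$ gives $Z\le N_\infty$. ∎

The linear rate $1/2$ known for doubling in the critical case [4] is not part of [17, Theorems 3.3 and 3.4], and it is not proved here.

## 5. Comparisons with existing proofs

The proof in [17] follows [9, 10]. It quotes its results on MAREs from [5, 6, 8] and its result on Schur complements from [14]. The table lists what it uses and what takes the place of each item here.

| Purpose | In [17] | Here |
|---|---|---|
| Signs of the initial matrices | M-matrix property and irreducibility of Schur complements | The series for $h(Q)$ |
| Error relations | Block elimination on a pencil, then a doubling transformation | Direct verification of (3.12) |
| No breakdown, $W$ nonsingular | Quoted nonsingularity of $I-\Phi\Psi$ | Inequality (3.14) |
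| No breakdown, $W$ singular | Quoted positivity and null vector properties of $\Phi,\Psi$; strict comparison of Perron roots | The same inequality |
| Strict inequalities | Quoted positivity of $\Phi,\Psi$ and irreducibility of $R,S$ | $P_0>0$, $\Gamma\ge K_0$, and (3.15) |
| Optimal parameters | Irreducible case, block triangular form, extension by continuity | Lemma 2.2 |

Guo [7] and Lu and Guo [13] treat certain reducible singular matrices $W$, which lie outside (1.2) and are not considered here. To allow equality in (1.3), the argument of [13] again passes through the nonsingularity of $I-\Phi\Psi$. It takes the optimality of the parameters from [17].

The closest precedent for (3.14) is the work on entrywise accurate doubling. For fluid queues, Nguyen and Poloni [15] use the fact that $P_k$ is stochastic to obtain triplet representations of the matrices to be inverted. Their convergence theorem relies on [17]. Xue and Li [18] extend these representations to all MAREs by means of auxiliary vector sequences; see also [11, Chapter 6] and [12] for related theory. The idea of certifying these M-matrices by a positive vector belongs to that line of work. In section 3, however, no vector relation has to be carried through the doubling steps. The vector $v$ is fixed, and (3.14) comes from the identity that the error bound requires anyway.

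Bean, Nguyen, and Poloni [1] explain the iterates probabilistically. This involves constructing quasi-birth-death processes from a fluid queue, which the algebraic argument above does not need.

## 6. Concluding remarks

We have proved the theorem of Wang, Wang, and Li under its original hypotheses (1.2) and (1.3). The proof covers the boundary values of the parameters, reducible nonsingular $W$, and the strict inequalities for irreducible $W$. It consists of a geometric series, a monotone iteration that constructs $\Phi$ and $\Psi$, and one induction on (3.12). The results themselves are known; the contribution is a shorter route to them that presupposes no theory of Riccati equations or matrix pencils.
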